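\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[teo]{Condition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\integer}{\mathbb{Z}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Chaos at Equilibrium and Condensation for a Balls into Bins Model with Decreasing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Put $N$ balls in $L$ bins.
In one time step every bin holding $k\geq1$ balls releases one of them with probability $g(k)$, and the released balls are thrown simultaneously into uniformly chosen bins.
This zero-range process with parallel updating reduces to the Repeated Balls-into-Bins process when $g\equiv1$.
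It is not reversible and no formula for its invariant measure is known.
We assume that $g$ is nonincreasing, has a positive limit $\gamma$, and satisfies a regularity condition on its decrements.
We prove that, as $L\to+\infty$ and $N/L\to r$, the invariant measure is chaotic at every finite density $r$.
The limiting one-bin law has mean $\min\{r,r_c\}$, where $r_c$ is a critical density.
For $g(k)=\gamma(1+b/k)$ with $g(1)\leq1/3$ we obtain a finite $r_c$, in closed form, as soon as $b>2-\gamma$, whereas sequential updating requires $b>2$.
If $r>r_c$ and $g(k)-g(k+1)\geq(\log k)^{12}/k^2$ for large $k$, we show that the excess mass lies, up to $o(L)$ balls, in a single bin.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a system of $N$ balls which move among $L$ bins in discrete time.
A bin with $k\geq1$ balls releases one ball with probability $g(k)$, independently of the other bins.
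Every released ball then lands in a uniformly chosen bin.
This is the zero-range process on the complete graph with rates $g$ and parallel updating.
It is also a closed network of synchronous queues whose service slows down with the load when $g$ is decreasing.

The case $g\equiv1$ is the \emph{Repeated Balls-into-Bins} (RBB) process of \cite{BCNPP}.
Its maximum load and mixing time are estimated in \cite{BCNPP,LS,CP2}.
Cancrini and Posta \cite{CP1} proved propagation of chaos for it on finite time intervals.
They also showed that the limiting nonlinear process converges to equilibrium if the initial law has mean smaller than one and an exponential moment.
They left open whether the invariant measure is chaotic, and in \cite{CP3} they single out the long time behavior of chaos under parallel updating as unexplored.

With sequential updating the answer is known, and for decreasing rates it involves a phase transition.
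The invariant measure is a product measure conditioned on the number of balls.
If $g$ decreases slowly enough, the bins become independent with a density that cannot exceed a critical value, and the remaining balls \emph{condense} in one bin \cite{Ev2,JMP,GSS,AL}.
These results rest on the product formula.
With parallel updating such a formula survives for totally asymmetric jumps on a ring \cite{Ev1,EH}, but the factorization criterion of \cite{EMZ} does not cover the complete graph when at most one ball leaves a bin.
Moreover, for decreasing $g$ the process is not attractive, since adding a ball to a bin lowers the flow into all the others.
We are not aware of an earlier proof of condensation for this dynamics.

In this paper we obtain the phase diagram without knowing the invariant measure.
We assume that $g$ is nonincreasing on the positive integers, has a limit $\gamma>0$, and satisfies the regularity assumption of Condition~\ref{cond}.
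This allows the RBB process, and the standard rates $g(k)=\gamma(1+b/k^\alpha)$, $0<\alpha\leq1$, whenever $g(1)\leq1/3$.
Let $N/L\to r<+\infty$.
Theorem~\ref{teo:chaos} states that the invariant measure is chaotic for every $r$.
The limit is the equilibrium of a single queue and has mean $\min\{r,r_c\}$, with a critical density $r_c\in(0,+\infty]$.
The same theorem gives propagation of chaos uniformly in time, for initial states whose limiting law has mean $r$, and convergence of the nonlinear process from every law with finite mean.
For the RBB process $r_c=+\infty$, and the questions of \cite{CP1} are answered.

For $r>r_c$ a positive fraction of the balls is lost in the limit.
Theorem~\ref{teo:cond} states that, after $L^2$ steps from any initial state and hence at equilibrium, all but $o(L)$ of them are in one bin.
Here we assume in addition that $g(k)-g(k+1)\geq(\log k)^{12}/k^2$ for large $k$, which includes every $\alpha<1$.
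For $\alpha=1$ we do not prove that the condensate occupies a single bin.
In this case, however, we can locate the transition: Theorem~\ref{teo:rc} gives
\begin{equation}
\label{eq:rc}
r_c=\frac{6-9\gamma+2\gamma^2}{6\,(b-2+\gamma)},\qquad b>2-\gamma .
\end{equation}
With sequential updating $r_c=1/(b-2)$ for $b>2$ and $r_c=+\infty$ otherwise \cite{GSS}.
So for $2-\gamma<b\leq2$ the transition is created by the parallel updating.

For sequential dynamics the mean-field equation has an explicit entropy, as in the Becker--D\"oring system \cite{BCP}.
We replace it by a maximum principle: the output rate of a queue never exceeds its largest past input rate.
The idea of deriving relaxation from such a bound is due to Rybko and Shlosman \cite{RS}, see also \cite{RSV}, in their work on the Poisson hypothesis.
(For deterministic service that hypothesis was proved by Stolyar \cite{St}.)
In \cite{RS,RSV} service does not depend on the queue length, and the bound follows from an averaging identity.
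We prove it instead by constructing a barrier in the reversed hazard rate order, with standard tools of total positivity \cite{Kar,SS}.
To isolate the condensate we look at the times when the cumulated drift of the fullest bin is at a running minimum.
At these times the large bins have been nonempty for a long while, and their mutual repulsion prevents many of them from having comparable sizes.

Section~\ref{sec:con} introduces the processes and computes the critical density.
Section~\ref{sec:max} contains the maximum principle.
We prove chaos in Section~\ref{sec:chaos} and study the condensate in Section~\ref{sec:cond}.

\section{Construction and basic properties}
\label{sec:con}

We begin with the particle system.
We then introduce the queue which describes a single bin, and the nonlinear process built from it.
We write $\mu(f):=\sum_k\mu(k)f(k)$, and $\|\cdot\|$ is the $\ell^1$ norm.

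\subsection{The Balls-into-Bins process with rates $g$}

Let $g:\integer_+\to[0,1]$ with $g(0)=0$, and put $\Delta_k:=g(k)-g(k+1)$ for $k\geq1$.
The following is assumed throughout the paper.

\begin{cond}
\label{cond}
We have $\gamma:=\lim_k g(k)>0$ and, for every $k\geq1$, $\Delta_k\geq0$ and
\begin{equation}
\label{eq:reg}
2\,(1-g(k))\,\Delta_{k+1}\geq g(1)\,(1-g(k+1))\,\Delta_k .
\end{equation}
\end{cond}

Thus the relative decrement $\Delta_k/(1-g(k))$ may not fall in one step by a factor larger than $2/g(1)$.
If $\Delta_k>0$ the right hand side of \eqref{eq:reg} is positive, and $1-g(k)\leq1-g(k+1)$.
Hence in all cases
\begin{equation}
\label{eq:reg2}
2\Delta_{k+1}\geq g(1)\Delta_k .
\end{equation}
Rates which are constant on $k\geq1$ satisfy the condition.
Consider next
\begin{equation}
\label{eq:ex}
g(k)=\gamma\Big(1+\frac{b}{(k+k_0)^\alpha}\Big),\qquad b>0,\quad 0<\alpha\leq1,\quad k_0\geq0 .
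\end{equation}
Writing $\Delta_k$ as an integral of $x^{-1-\alpha}$ we get $\Delta_{k+1}/\Delta_k\geq(1+k_0)^2/(2+k_0)^2\geq1/4$.
Also $(1-g(k+1))/(1-g(k))\leq(1-\gamma)/(1-g(1))$.
So \eqref{eq:reg} holds if $g(1)\leq1/3$.
It holds as well for any $\gamma<1$ and any $b$ if $k_0$ is large.

The process $\eta^L=(\eta^L(t))_{t\in\integer_+}$ lives on $\{\eta\in\integer_+^L:\sum_i\eta_i=N\}$.
Given $\eta^L(t)=\eta$ the bins act independently: with probability $g(\eta_j)$ bin $j$ sends one ball to a uniform bin, possibly itself, and otherwise it does nothing.
The chain can move any single ball and it can stay put.
It is therefore irreducible and aperiodic.
Its invariant measure $\nu_L^N$ is exchangeable.
The empirical measure and the mean arrival rate are
\begin{equation*}
Q(t):=\frac1L\sum_{i=1}^L\delta_{\eta_i^L(t)},\qquad \rho^L(t):=Q(t)(g).
\end{equation*}
We define martingale differences $X_i(t)$, for the natural filtration $(\mathcal F_t)$, by
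\begin{equation}
\label{eq:mart}
\eta^L_i(t+1)-\eta^L_i(t)=\rho^L(t)-g(\eta^L_i(t))+X_i(t),
\end{equation}
and we set $X_i[s,t]:=\sum_{u=s}^{t-1}X_i(u)$.

\begin{lemma}
\label{le:exp}
If $\theta_1,\dots,\theta_L\in[-1,1]$ are $\mathcal F_t$-measurable, then
\begin{equation*}
\EE\Big[\exp\Big\{\sum_i\theta_iX_i(t)\Big\}\,\Big|\,\mathcal F_t\Big]\leq\exp\Big\{5\sum_i\theta_i^2\Big\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $W_j=\theta_i-\theta_j$ if bin $j$ sends a ball to bin $i$, and $W_j=0$ if it sends none.
Given $\mathcal F_t$ the $W_j$ are independent, and $\sum_i\theta_iX_i(t)=\sum_j(W_j-\EE W_j)$.
Since $e^w\leq1+w+1.1\,w^2$ for $w\leq2$, we have $\log\EE e^{W_j}\leq\EE W_j+1.1\EE W_j^2$.
Finally $\EE W_j^2\leq2\theta_j^2+2L^{-1}\sum_i\theta_i^2$.
\end{proof}

\subsection{The queue and the nonlinear processes}

Let $p_\rho$ be the Poisson distribution with mean $\rho\in[0,1]$.
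The \emph{queue with arrival rate $\rho$} is the Markov chain on $\integer_+$ given by
\begin{equation*}
\zeta(t+1):=\zeta(t)-\xi+A .
\end{equation*}
Here, given the past, the service $\xi$ is Bernoulli with parameter $g(\zeta(t))$ and $A\sim p_\rho$ is independent of it.
We call $P_\rho$ its transition matrix.
For $g\equiv1$ this is the M/D/1 queue.
At most one ball is served, so two ordered queues driven by the same randomness stay ordered, and they move together once they meet.
The order is also kept if the upper queue has larger arrival rates.
We refer to this as the monotone coupling.

The \emph{nonlinear process} is the queue whose arrival rate at time $t$ equals its own mean service rate.
Its law evolves by
\begin{equation*}
\mu_{t+1}=\Phi(\mu_t),\qquad \Phi(\mu):=\mu P_{\mu(g)} .
\end{equation*}
The map $\Phi$ preserves the mean.
Since $\|p_\rho-p_{\rho'}\|\leq2|\rho-\rho'|$, it is $3$-Lipschitz.

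A measure $m$ is invariant for $P_\rho$ if and only if the flows across every cut balance:
\begin{equation}
\label{eq:flow}
e^{-\rho}g(k+1)\,m(k+1)=\sum_{j\leq k}m(j)\,P_\rho(j,(k,+\infty)),\qquad k\geq0 .
\end{equation}
Let $m_\rho$ be the unique solution with $m_\rho(0)=1$.
It is everywhere positive if $\rho>0$.
If $Z(\rho):=\sum_km_\rho(k)$ is finite, we put $\pi_\rho:=m_\rho/Z(\rho)$ and call $R(\rho)$ the mean of $\pi_\rho$.
Otherwise we put $R(\rho):=+\infty$.
The \emph{critical density} is
\begin{equation*}
r_c:=R(\gamma).
\end{equation*}

\begin{lemma}
\label{le:m}
For $\rho\in(0,1]$ and $n\geq0$,
\begin{equation}
\label{eq:neg}
\sum_{k=0}^nm_\rho(k)\,(g(k)-\rho)<0 .
\end{equation}
If $Z(\rho)<+\infty$ then $\pi_\rho(g)=\rho$.
The function $R$ is an increasing homeomorphism of $[0,\gamma]$ onto $[0,r_c]$.
On the set $\{\rho\leq\gamma:R(\rho)<+\infty\}$ the law $\pi_\rho$ is continuous and stochastically increasing in $\rho$.
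\end{lemma}

\begin{proof}
Let $\tilde m(j):=(1-g(j))m_\rho(j)+g(j+1)m_\rho(j+1)$ be the measure after service, so that $m_\rho=\tilde m*p_\rho$.
Comparing the masses that $m_\rho$ and $\tilde m$ give to $[0,k]$ we find
$g(k+1)m_\rho(k+1)=\sum_{j\leq k}\tilde m(j)\PP(A>k-j)$.
Therefore
\begin{equation*}
\sum_{k\leq n}g(k)m_\rho(k)=\sum_{j\leq n}\tilde m(j)\EE[A\wedge(n-j)],\qquad
\sum_{k\leq n}m_\rho(k)=\sum_{j\leq n}\tilde m(j)\PP(A\leq n-j).
\end{equation*}
Letting $n\to+\infty$ in the first identity gives $\pi_\rho(g)=\rho$.
For $\rho\leq1$ and $i\geq0$,
\begin{equation*}
i\PP(A>i)\leq\frac{i(i+2)}{i+1}\,p_\rho(i+1)<(i+1)\,p_\rho(i+1)=\rho\,p_\rho(i).
\end{equation*}
Thus $\EE[A\wedge i]=\rho\PP(A<i)+i\PP(A>i)<\rho\PP(A\leq i)$, which proves \eqref{eq:neg}.

If $\rho<\gamma$ the drift of $k^2$ is at most $C-2(\gamma-\rho)k$.
By Foster's criterion \cite[Chapters 11 and 14]{MT}, $R(\rho)$ is finite.
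The monotone coupling orders the laws $\pi_\rho$.
They are distinct because $\pi_\rho(g)=\rho$, so $R$ is strictly increasing.
Next, $e^\rho P_\rho(j,(k,+\infty))$ is a power series in $\rho$ with nonnegative coefficients.
By \eqref{eq:flow} each $m_\rho(k)$ is continuous and nondecreasing in $\rho$.
Dominated convergence gives the continuity of $R$ and $\pi_\rho$ on $[0,\gamma)$.
If $Z(\gamma)<+\infty$, monotone convergence gives continuity at $\gamma$.
If $Z(\gamma)=+\infty$, then $\pi_\rho(k)\to0$ for each $k$ as $\rho\uparrow\gamma$, so $R(\rho)\to+\infty$.
\end{proof}

For $r\in[0,+\infty)$ we define $\rho_r\in[0,\gamma]$ by
\begin{equation*}
R(\rho_r)=\min\{r,r_c\}.
\end{equation*}
Whether $r_c$ is finite is decided by a drift criterion in the manner of Lamperti \cite{La}.

\begin{teo}
\label{teo:rc}
Assume that $k(g(k)/\gamma-1)\to b\in[0,+\infty]$.
Then $r_c<+\infty$ if $b>2-\gamma$, and $r_c=+\infty$ if $b<2-\gamma$.
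If $g(k)=\gamma(1+b/k)$ for all $k\geq1$ and $b>2-\gamma$, then $r_c$ is given by \eqref{eq:rc}.
\end{teo}

\begin{proof}
Let $J=A-\xi$ be the jump from $k$ of the queue with arrival rate $\gamma$.
Then
\begin{gather*}
\EE_kJ=\gamma-g(k),\qquad \EE_kJ^2=\gamma+\gamma^2+(1-2\gamma)g(k),\\
\EE_kJ^3=\gamma+3\gamma^2+\gamma^3-(1+3\gamma^2)g(k).
\end{gather*}
As $k\to+\infty$ the last two moments tend to $\sigma^2:=\gamma(2-\gamma)$ and $\gamma^2(3-2\gamma)>0$.
For $V_n(k):=(k-n)_+^3$ and $x:=k-n\geq1$ we have
\begin{equation}
\label{eq:cub}
P_\gamma V_n(k)-V_n(k)=3x\big(\EE_kJ^2-x(g(k)-\gamma)\big)+\EE_kJ^3 .
\end{equation}
If $b>2-\gamma$ and $n=0$, this is at most $C-ck$ with $c>0$.
Foster's criterion gives $r_c<+\infty$.

Suppose now that $b$ and $r_c$ are both finite.
We claim that $\pi_\gamma(P_\gamma V-V)=0$ for $V=V_n$ and for $V(k)=k^2$.
This is true for the bounded functions $V(k)\chi(k/K)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,+\infty)$.
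Their first two derivatives are $O(1+k^2)$ and $O(1+k)$, uniformly in $K\geq1$.
Since $k\EE_kJ$ is bounded, their drifts are $O(1+k)$ by Taylor's formula.
The claim follows by dominated convergence as $K\to+\infty$.

If $b<2-\gamma$ and $n$ is large, \eqref{eq:cub} is positive for all $k>n$, and the drift of $V_n$ is nonnegative for $k\leq n$.
This contradicts the claim, so $r_c=+\infty$.

Finally let $g(k)=\gamma(1+b/k)$ with $b>2-\gamma$.
The claim for $k^2$, together with $\pi_\gamma(g)=\gamma$, gives $2\gamma b\,(1-\pi_\gamma(0))=\sigma^2$.
Moreover $k\EE_kJ^2=\sigma^2k+(1-2\gamma)\gamma b\,\ind(k>0)$.
So the claim for $k^3$ reads
\begin{equation*}
3(\gamma b-\sigma^2)\,r_c=\tfrac32(1-2\gamma)\sigma^2+\gamma^2(3-2\gamma),
\end{equation*}
which is \eqref{eq:rc}.
\end{proof}

\section{Equilibria of the nonlinear process}
\label{sec:max}

In this section we show that the only two-sided orbits of $\Phi$ with finite mean are the fixed points $\pi_\rho$.
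We work with distribution functions, set equal to zero on the negative integers.
Service and arrivals act on them by
\begin{equation*}
DF(k):=(1-g(k+1))F(k)+g(k+1)F(k+1),\qquad S_\rho F:=p_\rho*F .
\end{equation*}
If $\mu$ has distribution function $F$, then $\mu P_\rho$ has distribution function $S_\rho DF$.

For sequences $F\geq0$ and $G>0$ on $\integer_+$ we write $F\preceq G$ if $F/G$ is nonincreasing.
The operator $D$ preserves this order, because $DF(k)/DG(k)$ lies between $F(k)/G(k)$ and $F(k+1)/G(k+1)$.
Convolution with a positive log-concave sequence $f$ preserves it too \cite{Kar}.
Indeed $(f*F)(k)\,(f*G)(k+1)-(f*F)(k+1)\,(f*G)(k)$ equals
\begin{equation*}
\sum_{i<j}\big[f(k-i)f(k+1-j)-f(k+1-i)f(k-j)\big]\big[F(i)G(j)-F(j)G(i)\big],
\end{equation*}
and both brackets are nonnegative.
In particular $S_\rho$ preserves the order.
Also, $p_s\preceq p_\rho$ for $s\leq\rho$, so
\begin{equation}
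\label{eq:lower}
S_sB\preceq S_\rho B\qquad\text{if $s\leq\rho$ and $B$ is positive and log-concave.}
\end{equation}

Let $M$ be the distribution function of $m_\rho$ and $\tilde M:=DM$.
Then $S_\rho\tilde M=M$ and $DS_\rho\tilde M=\tilde M$.
In general $\tilde M$ is not log-concave, so \eqref{eq:lower} does not apply to it.
The next lemma provides a substitute.

\begin{lemma}
\label{le:bar}
For $0<\rho\leq g(1)$ there is a positive, increasing, log-concave sequence $B$ such that $DS_\rho B\preceq B$ and $B\preceq\tilde M$.
\end{lemma}

\begin{proof}
Put $y_k:=\tilde M(k+1)/\tilde M(k)>1$.
If $(y_k)$ is nonincreasing, take $B=\tilde M$.
Otherwise let $n\geq0$ be the first index with $y_{n+1}>y_n$, let $y:=y_n$, and define
\begin{equation*}
B(k):=\tilde M(k)\quad\text{for }k\leq n,\qquad B(k):=\tilde M(n)\,y^{k-n}\quad\text{for }k\geq n .
\end{equation*}
This sequence is increasing and log-concave.
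Let $e_k:=DS_\rho B(k)/B(k)$.
Note that $DS_\rho B(k)$ is a combination of $B(0),\dots,B(k+1)$ with nonnegative coefficients, the last of which is positive.
Now $B=\tilde M$ up to $n+1$, and $B(n+2)<\tilde M(n+2)$.
Hence $e_0=\dots=e_n=1>e_{n+1}$.
We show that $e_k$ keeps decreasing.

Let $\varphi(j):=y^{n-j}B(j)/B(n)$.
It vanishes for $j<0$, is nondecreasing, and equals $1$ for $j\geq n$.
For $k\geq n$ put
\begin{equation*}
c_k:=\frac{S_\rho B(k)}{B(k)}=\sum_{i\geq0}p_\rho(i)\,y^{-i}\varphi(k-i),
\end{equation*}
so that $e_k=(1-g(k+1))c_k+g(k+1)\,y\,c_{k+1}$.
For $k\geq n+1$ we have
\begin{equation*}
d_k:=c_k-c_{k-1}=\sum_{j=0}^np_\rho(k-j)\,y^{j-k}\big(\varphi(j)-\varphi(j-1)\big)>0 .
\end{equation*}
Since $p_\rho(i+1)\leq\rho\,p_\rho(i)/2$ for $i\geq1$, it follows that
\begin{equation}
\label{eq:dk}
d_{k+1}\leq g(1)\,d_k/2 .
\end{equation}
A direct computation gives, for $k\geq n+1$,
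\begin{equation*}
e_{k-1}-e_k=\Delta_k(y-1)c_k-w_k,\qquad w_k:=(1-g(k))d_k+g(k+1)\,y\,d_{k+1}>0 .
\end{equation*}
By \eqref{eq:dk} and \eqref{eq:reg},
$\Delta_k(1-g(k+1))d_{k+1}\leq\Delta_{k+1}(1-g(k))d_k$.
By \eqref{eq:dk} and \eqref{eq:reg2},
$\Delta_k\,g(k+2)d_{k+2}\leq\Delta_{k+1}\,g(k+1)d_{k+1}$.
Hence $\Delta_kw_{k+1}\leq\Delta_{k+1}w_k$.
If $e_k\leq e_{k-1}$, then $\Delta_k>0$ and
\begin{equation*}
w_{k+1}\leq\frac{\Delta_{k+1}}{\Delta_k}\,w_k\leq\Delta_{k+1}(y-1)c_k\leq\Delta_{k+1}(y-1)c_{k+1}.
\end{equation*}
This says that $e_{k+1}\leq e_k$.
By induction $DS_\rho B\preceq B$, and $e_k\leq1$ for all $k$.

It remains to compare $B$ with $\tilde M$.
Suppose that $B/\tilde M$ is nonincreasing on $[0,k]$, and let $z:=B(k)/\tilde M(k)$.
Then $B\geq z\tilde M$ on $[0,k]$, while
$DS_\rho B(k)\leq B(k)=z\,DS_\rho\tilde M(k)$.
This forces $B(k+1)\leq z\tilde M(k+1)$.
So $B\preceq\tilde M$ by induction.
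\end{proof}

We can now prove the maximum principle.

\begin{teo}
\label{teo:max}
Let $0<\rho\leq g(1)$.
If $s_1,\dots,s_t\in[0,\rho]$, then $\mu=\delta_0P_{s_1}\cdots P_{s_t}$ satisfies
\begin{equation}
\label{eq:max}
\mu(k)\leq\mu(0)\,m_\rho(k),\qquad k\geq0 .
\end{equation}
Any probability $\mu$ satisfying \eqref{eq:max} has $\mu(g)\leq\rho$.
Equality holds only if $\rho\leq\gamma$, $Z(\rho)<+\infty$ and $\mu=\pi_\rho$.
\end{teo}

\begin{proof}
Let $F_u$ be the distribution function after $u$ steps, and let $B$ be as in Lemma~\ref{le:bar}.
We have $DF_0\equiv1\preceq B$.
If $DF_{u-1}\preceq B$, then by \eqref{eq:lower}
\begin{equation*}
F_u=S_{s_u}DF_{u-1}\preceq S_{s_u}B\preceq S_\rho B,\qquad DF_u\preceq DS_\rho B\preceq B .
\end{equation*}
Thus $F_t\preceq S_\rho B\preceq S_\rho\tilde M=M$ for $t\geq1$.
It follows that
\begin{equation*}
\mu(k)=F_t(k)-F_t(k-1)\leq\frac{F_t(k)}{M(k)}\,m_\rho(k)\leq\mu(0)\,m_\rho(k).
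\end{equation*}

Now let $\mu$ be a probability satisfying \eqref{eq:max}, so that $\mu(0)>0$.
Let $n:=\sup\{k:g(k)>\rho\}$, with $n=0$ if this set is empty.
Then $g(k)>\rho$ for $1\leq k\leq n$ and $g(k)\leq\rho$ for $k>n$.
Using \eqref{eq:neg},
\begin{equation*}
\mu(g)-\rho\leq\sum_{k=0}^n\mu(k)(g(k)-\rho)\leq\mu(0)\sum_{k=0}^nm_\rho(k)(g(k)-\rho)\leq0 .
\end{equation*}
If $n<+\infty$ the last inequality is strict.
If $n=+\infty$, then $\rho\leq\gamma$, and the second inequality is strict unless $\mu=\mu(0)m_\rho$.
\end{proof}

\begin{teo}
\label{teo:liou}
Let $(\mu_t)_{t\in\integer}$ be probabilities with finite mean such that $\mu_{t+1}=\Phi(\mu_t)$ for all $t$.
Then there is $\rho\in[0,\gamma]$ such that $\mu_t=\pi_\rho$ for all $t$.
\end{teo}

\begin{proof}
Let $a$ be the common mean, $s_t:=\mu_t(g)$ and $\rho:=\sup_ts_t\leq g(1)$.
If $\rho=0$ then $\mu_t=\delta_0=\pi_0$, so assume $\rho>0$.
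We first show that
\begin{equation}
\label{eq:forget}
\mu_t=\lim_{u\to-\infty}\delta_0P_{s_u}\cdots P_{s_{t-1}} .
\end{equation}
At time $u$ start a queue $\zeta$ from $\mu_u$ and another one from $0$, both with arrival rates $s_u,s_{u+1},\dots$.
Under the monotone coupling they agree once $\zeta$ visits $0$.
Fix $K$ and $n$, let $u\leq t-nK$, and consider the times $t-jK$, $j=1,\dots,n$.
At each of them $\PP(\zeta>K)\leq a/K$.
So, with probability at least $1-2a/K$, we have $\zeta\leq K$ at $n/2$ or more of these times.
From a state in $[0,K]$ the queue reaches $0$ within $K$ steps with probability at least $(\gamma/e)^K$.
Hence $\zeta$ avoids $0$ during $[u,t]$ with probability at most $2a/K+(1-(\gamma/e)^K)^{n/2}$.
Letting $n\to+\infty$ and then $K\to+\infty$ gives \eqref{eq:forget}.

By \eqref{eq:forget} and Theorem~\ref{teo:max}, every $\mu_t$ satisfies \eqref{eq:max}.
The family $(\mu_t)$ is tight, so we can choose times $t_j$ such that $s_{t_j}\to\rho$ and $\mu_{t_j}$ converges to a probability $\mu$.
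This limit satisfies \eqref{eq:max} and $\mu(g)=\rho$.
Therefore $\rho\leq\gamma$ and $\mu=\pi_\rho$, and Fatou's lemma gives $R(\rho)\leq a$.
On the other hand, \eqref{eq:forget} and the monotone coupling show that each $\mu_t$ is stochastically smaller than $\pi_\rho$.
Its mean is at least that of $\pi_\rho$, so the two laws coincide.
\end{proof}

\section{Chaos at equilibrium and at all times}
\label{sec:chaos}

We come to the first of our two main results.
Recall that a sequence of exchangeable laws is \emph{$\mu$-chaotic} if, for every $n$, its $n$-bin marginals converge to $\mu^{\otimes n}$.
This is equivalent to convergence in probability of the empirical measure to $\mu$ \cite[Proposition 2.2]{Sz}.

\begin{teo}
\label{teo:chaos}
Assume Condition~\ref{cond}, and let $L\to+\infty$ with $N/L\to r\in[0,+\infty)$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there are $c,C>0$ such that, for $L$ large, every initial state and every $t\geq CL$,
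\begin{equation}
\label{eq:a}
\PP\big(\|Q(t)-\pi_{\rho_r}\|>\epsilon\big)\leq e^{-cL}.
\end{equation}
In particular $\nu_L^N$ is $\pi_{\rho_r}$-chaotic.
\item[(b)] If $Q(0)$ converges in probability to a law $\mu$ with mean $r$, then
\begin{equation*}
\lim_{L\to+\infty}\ \sup_{t\geq0}\ \EE\|Q(t)-\Phi^t(\mu)\|=0 .
\end{equation*}
\item[(c)] For every law $\mu$ with mean $r$, $\Phi^t(\mu)\to\pi_{\rho_r}$ as $t\to+\infty$.
\end{enumerate}
\end{teo}

The proof uses two lemmas.
The first one says that the system stays close to some equilibrium.
The second one will tell us which.

\begin{lemma}
\label{le:loc}
Let $a,\epsilon>0$.
The following bounds hold for $L$ large, uniformly over the initial states with at most $aL$ balls.
\begin{enumerate}
\item[(i)] For every $T$ there is $c>0$ such that $\PP(\|Q(T)-\Phi^T(Q(0))\|>\epsilon)\leq e^{-cL}$.
\item[(ii)] There are $T$ and $c>0$ such that, for each $t\geq T$, with probability at least $1-e^{-cL}$ we have $\|Q(t)-\pi_\rho\|\leq\epsilon$ for some $\rho\in[0,\rho_a]$.
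\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Phi$ is Lipschitz it suffices to take $T=1$.
Bin $i$ sends a ball to itself with probability at most $1/L$.
The number of balls it gets from the other bins is a sum of independent Bernoulli variables with parameters $g(\eta_j)/L$, independent of its own action.
By Poisson approximation $\|\EE Q(1)-\Phi(Q(0))\|\leq6/L$.
Changing the action of one bin changes $Q(1)(k)$ by at most $2/L$.
By the bounded differences inequality \cite{McD}, each $Q(1)(k)$ is within any given distance of its mean, except with exponentially small probability.
We apply this for $k\leq K:=\lceil4a/\epsilon\rceil$, and we note that both $Q(1)$ and $\Phi(Q(0))$ give mass at most $a/K$ to $(K,+\infty)$.

(ii) The set $\mathcal P_a$ of laws with mean at most $a$ is compact, and $\Phi$ maps it into itself.
We claim that for some $T$ the set $\Phi^T(\mathcal P_a)$ lies within distance $\epsilon/2$ of $\{\pi_\rho:\rho\leq\rho_a\}$.
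If not, a diagonal extraction gives a two-sided orbit in $\mathcal P_a$ which at time $0$ is at distance at least $\epsilon/2$ from that set.
This contradicts Theorem~\ref{teo:liou}.
Now apply (i), with $\epsilon/2$, from time $t-T$.
\end{proof}

For $K>0$ we denote by $\langle\mu\rangle_K:=\sum_k(k\wedge K)\mu(k)$ the truncated mean.
While the arrival rate is below $\gamma$, the bulk cannot lose mass to the large bins.

\begin{lemma}
\label{le:loss}
Let $a,\epsilon>0$, $0\leq\bar\rho<\gamma$ and $\kappa:=\gamma-\bar\rho$.
There are $K_0,c>0$ such that the following holds for all $K\geq K_0$, all $t\geq1$ and all initial states with at most $aL$ balls.
Outside an event of probability at most $e^{-cL}$, if $\rho^L(u)\leq\bar\rho$ for all $0<u<t$, then
\begin{equation*}
\langle Q(t)\rangle_K\geq\langle Q(0)\rangle_{K+\kappa t/2}-\epsilon .
\end{equation*}
\end{lemma}

\begin{proof}
Let $U_i:=2+\max_{0\leq s\leq t}\big(X_i[s,t]-\kappa(t-s)/2\big)$ and $\theta:=\kappa/20$.
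For a set $I$ of bins, we sum over the times at which the maxima are attained and use Lemma~\ref{le:exp}.
This gives
\begin{equation*}
\EE\exp\Big\{\theta\sum_{i\in I}U_i\Big\}\leq\Big(e^{2\theta}\sum_{n\geq0}e^{(5\theta^2-\theta\kappa/2)n}\Big)^{|I|}=:C_\kappa^{|I|},
\end{equation*}
with $C_\kappa<+\infty$.
For $\beta<1$ there are at most $(e/\beta)^{\beta L}$ sets with $|I|\leq\beta L$.
So, if $\beta$ is small, with probability at least $1-e^{-\theta\epsilon L/2}$ all these sets satisfy $\sum_{i\in I}U_i\leq\epsilon L$.
We work on this event and set $K_0:=a/\beta$.

Assume $\rho^L(u)\leq\bar\rho$ for $0<u<t$.
Let $s$ be the last time in $(0,t)$ at which bin $i$ is empty, with $s=0$ if there is none.
The drift in \eqref{eq:mart} is at most $1$ at time $s$ and at most $-\kappa$ afterwards.
Hence $\eta^L_i(t)\leq\eta^L_i(s)-\kappa(t-s)/2+U_i$, and in either case
\begin{equation*}
\eta^L_i(t)\leq(\eta^L_i(0)-\kappa t/2)_++U_i .
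\end{equation*}
The set $I=\{i:\eta^L_i(t)>K\}$ has at most $\beta L$ elements.
Summing over it,
\begin{equation*}
\sum_i(\eta^L_i(t)-K)_+\leq\sum_i(\eta^L_i(0)-K-\kappa t/2)_++\epsilon L .
\end{equation*}
Subtracting both sides from $N$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:chaos}]
Fix $\epsilon>0$.
Suppose first that $r>0$.
By Lemma~\ref{le:m} we can choose $a>r$ and $0<s_1<s_2<s_3<\rho_r$ such that $\|\pi_\rho-\pi_{\rho_r}\|\leq\epsilon/2$ for all $\rho\in[s_1,\rho_a]$.
Put $\epsilon_1:=(R(s_2)-R(s_1))/4$ and $\kappa:=\gamma-s_3$.
Take $K$ large enough for Lemma~\ref{le:loss} with parameters $a,\epsilon_1,s_3$, and such that $\langle\pi_{s_2}\rangle_K\geq R(s_2)-\epsilon_1$.
Let $T$ be given by Lemma~\ref{le:loc}(ii) with precision
\begin{equation*}
\epsilon_2:=\min\{\epsilon/2,\ \epsilon_1/K,\ s_3-s_2\}.
\end{equation*}

Let $n:=\lceil2aL/\kappa\rceil$, $t>T$ and $t_0:=\max\{T,t-n\}$.
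Outside an event of probability at most $2(n+1)e^{-cL}$, the conclusion of Lemma~\ref{le:loc}(ii) holds at all times in $[t_0,t]$, and that of Lemma~\ref{le:loss} holds on all the intervals $[u,t]$ with $t_0\leq u<t$.
Let $u$ be the last time in $(t_0,t)$ with $\rho^L(u)>s_3$, and let $u=t_0$ if there is none.
Then $\langle Q(t)\rangle_K\geq\langle Q(u)\rangle_{K+\kappa(t-u)/2}-\epsilon_1$.
Suppose we know that
\begin{equation}
\label{eq:key}
\langle Q(u)\rangle_{K+\kappa(t-u)/2}\geq R(s_2)-2\epsilon_1 .
\end{equation}
Take $\rho\leq\rho_a$ with $\|Q(t)-\pi_\rho\|\leq\epsilon_2$.
Then
\begin{equation*}
R(\rho)\geq\langle Q(t)\rangle_K-\epsilon_1\geq R(s_2)-4\epsilon_1=R(s_1).
\end{equation*}
So $\rho\in[s_1,\rho_a]$ and $\|Q(t)-\pi_{\rho_r}\|\leq\epsilon$.
We check \eqref{eq:key} in the three possible cases.

If $u>t_0$, then $Q(u)$ is within $\epsilon_2$ of some $\pi_\rho$, and $\rho\geq\rho^L(u)-\epsilon_2\geq s_2$.
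Thus $\langle Q(u)\rangle_K\geq\langle\pi_{s_2}\rangle_K-\epsilon_1$, which gives \eqref{eq:key}.

If $u=t-n$, the truncation level exceeds $N$.
The left hand side of \eqref{eq:key} is then $N/L$, which tends to $r>R(s_2)$.
For $t\geq T+n$ these two are the only cases, and \eqref{eq:a} follows.
Starting the process from $\nu_L^N$ gives the rest of (a).

The third case is $u=T$, and we treat it under the assumption of (b).
Since $\Phi^T(\mu)$ has mean $r$, there is $K_1$ with $\langle\Phi^T(\mu)\rangle_{K_1}>R(s_2)$.
By Lemma~\ref{le:loc}(i), $\langle Q(T)\rangle_{K_1}>R(s_2)$ with probability tending to one.
On this event \eqref{eq:key} holds for all $t\geq T':=T+2K_1/\kappa$.
We conclude that
\begin{equation}
\label{eq:late}
\limsup_{L\to+\infty}\ \sup_{t\geq T'}\ \EE\|Q(t)-\pi_{\rho_r}\|\leq\epsilon .
\end{equation}
If $r=0$, both \eqref{eq:a} and \eqref{eq:late} follow directly from Lemma~\ref{le:loc}(ii) with $a$ small.

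By Lemma~\ref{le:loc}(i), $\EE\|Q(t)-\Phi^t(\mu)\|\to0$ for each fixed $t$.
Together with \eqref{eq:late} this gives $\|\Phi^t(\mu)-\pi_{\rho_r}\|\leq\epsilon$ for $t\geq T'$, and (b) follows.
It also proves (c).
Indeed, for every $\mu$ with mean $r$ there are states with $Q(0)\to\mu$ and $N/L\to r$, for instance a typical independent sample from $\mu$.
\end{proof}

\section{The condensate}
\label{sec:cond}

For $r>r_c$ the limit law $\pi_\gamma$ in Theorem~\ref{teo:chaos} has mean $r_c$.
So about $(r-r_c)L$ balls lie in a vanishing fraction of the bins.
Our second main result says where they are.
Let $Y(t)\geq Y'(t)$ be the contents of the two fullest bins at time $t$.

\begin{teo}
\label{teo:cond}
Assume Condition~\ref{cond} and
\begin{equation}
\label{eq:slow}
\Delta_k\geq(\log k)^{12}/k^2\qquad\text{for all large }k .
\end{equation}
Then $r_c<+\infty$.
Let $L\to+\infty$ with $N/L\to r\in(r_c,+\infty)$.
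For all $\epsilon,p>0$, for $L$ large, every initial state and every $t\geq L^2$,
\begin{equation*}
\PP\big(\,|Y(t)-(r-r_c)L|\leq\epsilon L,\ \ Y'(t)\leq\epsilon L\,\big)\geq1-L^{-p}.
\end{equation*}
In particular the same bound holds under $\nu_L^N$.
\end{teo}

Assumption \eqref{eq:slow} holds for the rates \eqref{eq:ex} with $\alpha<1$.
It implies $k(g(k)-\gamma)\to+\infty$, so $r_c<+\infty$ by Theorem~\ref{teo:rc}.

We shall count the large bins scale by scale.
To a scale $h$ we attach
\begin{equation*}
\ell:=\log h,\qquad H:=h\ell^3,\qquad\tau:=2\lfloor h^2/(2\ell^3)\rfloor .
\end{equation*}
Consider a time interval of length $\tau$.
We call bin $i$ \emph{noisy} if $|X_i[u,u']|>h/8$ for some $u<u'$ in the interval.
We call it \emph{confined} if it holds between $h/2$ and $2H$ balls at all times in the interval.
Being noisy is unlikely because $\tau\ll h^2$.
Two bins are unlikely to be both confined because the fuller one is served more slowly, so that they drift apart.

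\begin{lemma}
\label{le:pair}
Assume \eqref{eq:slow}.
There is $h_0$, depending only on $g$, such that the following holds on the interval $[0,\tau]$ for every $h\geq h_0$, every initial state and every set $I$ of bins.
\begin{enumerate}
\item[(i)] The probability that all the bins of $I$ are noisy is at most $e^{-\ell^2|I|}$.
\item[(ii)] If $|I|\geq2$, the probability that all the bins of $I$ are confined and $\rho^L(u)\geq\gamma/2$ for all $u\leq\tau$ is at most $e^{-\ell^2|I|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a subinterval $[u_i,u_i']$ and a sign for each $i\in I$.
There are at most $(2\tau^2)^{|I|}$ choices.
For each of them, Lemma~\ref{le:exp} with $|\theta_i|=h/(80\tau)$ on $[u_i,u_i')$ and $\theta_i=0$ elsewhere gives
\begin{equation*}
\PP\Big(\sum_{i\in I}\pm X_i[u_i,u_i']>\frac{h|I|}8\Big)\leq e^{-|I|h^2/(1280\tau)}\leq e^{-|I|\ell^3/1280}.
\end{equation*}
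For large $h$ this proves (i).

(ii) Form $q:=\lfloor|I|/2\rfloor\geq|I|/3$ disjoint pairs in $I$.
For a pair $(i,j)$ let $d:=\eta_i-\eta_j$, and let $J$ be the increment of $d$ in one step.
Let $V:=\sum d^2$, where this and the following sums run over the pairs.
We first study one step from a state in which the bins of $I$ hold between $h/2$ and $2H$ balls and $\rho^L\geq\gamma/2$.

By \eqref{eq:slow}, $\Delta_k\geq\lambda:=\ell^{12}/(4H^2)$ for $k\in[h/2,2H]$.
Hence $d\EE J=d\,(g(\eta_j)-g(\eta_i))\geq\lambda d^2$.
Let $0<\theta\leq\lambda/80$.
Then $4\theta|d|\leq1$ for large $h$, and Lemma~\ref{le:exp} gives
\begin{equation}
\label{eq:lin}
\EE e^{-4\theta\sum dJ}\leq e^{-4\theta\lambda V+160\theta^2V}\leq e^{-2\theta\lambda V}.
\end{equation}

Next we show that the differences do move.
Condition on the set of bins which release a ball and, for each released ball, on the pair or the unpaired bin in which it lands.
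Within the pairs the balls choose their bin by independent fair coins.
So the increments $J$ are conditionally independent, and a pair which gets a ball has $J=0$ with conditional probability at most $1/2$.
Any $n$ given pairs get no ball with probability $\prod_j(1-2ng(\eta_j)/L)\leq e^{-\gamma n}$.
Expanding the product of the factors $\frac12+\frac12\ind(\text{the pair gets no ball})$, we see that $n$ given pairs all have $J=0$ with probability at most $w^n$, where $w:=(1+e^{-\gamma})/2<1$.
Since $e^{-2\theta J^2}\leq e^{-2\theta}+(1-e^{-2\theta})\ind(J=0)$, a second expansion gives
\begin{equation}
\label{eq:quad}
\EE e^{-2\theta\sum J^2}\leq\big(1-(1-w)(1-e^{-2\theta})\big)^q\leq e^{-(1-w)\theta q}.
\end{equation}
The new value of $V$ is $V'=V+2\sum dJ+\sum J^2$.
By \eqref{eq:lin}, \eqref{eq:quad} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:step}
\EE e^{-\theta V'}\leq e^{-\theta(1+\lambda)V-(1-w)\theta q/2}.
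\end{equation}

Let $\mathcal C$ be the event in (ii), and put $\theta(u):=\frac\lambda{80}(1+\lambda)^{-(u-\tau/2)_+}$.
Then $(1+\lambda)\theta(u+1)\geq\theta(u)$, so \eqref{eq:step} can be iterated from time $\tau$ down to time $0$.
We obtain
\begin{equation*}
\EE\big[e^{-\theta(\tau)V(\tau)},\,\mathcal C\big]\leq e^{-(1-w)\lambda\tau q/320}.
\end{equation*}
As $h\to+\infty$ we have $\lambda\tau\sim\ell^3/4$.
On $\mathcal C$ we have $V(\tau)\leq4qH^2$, hence $\theta(\tau)V(\tau)\leq q\,\ell^{12}(1+\lambda)^{-\tau/2}\leq q$ for large $h$.
Therefore $\PP(\mathcal C)\leq e^{q-(1-w)\lambda\tau q/320}\leq e^{-\ell^2|I|}$ for large $h$.
\end{proof}

Put $v:=(\log L)^2/L$ and define $G$ by $G(0):=0$ and
\begin{equation*}
G(u+1)-G(u):=\rho^L(u)-g(Y(u))-v .
\end{equation*}
Up to the small tilt $v$, this is the drift of the fullest bin.
Since $g$ is nonincreasing on $k\geq1$, no nonempty bin has a larger drift.
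The next statement is deterministic.

\begin{lemma}
\label{le:count}
Let $h\geq8$ and $v\tau\leq h/4$.
Suppose that $G(u)\geq G(s)$ for all $u\in[s-\tau,s]$.
Let $n_1$ and $n_2$ be the numbers of noisy and of confined bins in this interval.
Then
\begin{equation*}
\big|\{i:h\leq\eta^L_i(s)\leq h\ell\}\big|\leq n_1+\max\{N/H,\,n_2\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $I$ be the set of the bins which are counted on the left and are not noisy.
By \eqref{eq:mart},
\begin{equation*}
\eta^L_i(u+1)-\eta^L_i(u)\leq G(u+1)-G(u)+v+X_i(u)+\ind(\eta^L_i(u)=0).
\end{equation*}
Suppose that a bin $i\in I$ has fewer than $h/2$ balls at some time of the interval, and let $u$ be the last such time.
Then
\begin{equation*}
\eta^L_i(s)<\frac h2+G(s)-G(u)+v\tau+\frac h8+1\leq h,
\end{equation*}
which is false.
So the bins of $I$ hold at least $h/2$ balls throughout.

Take $i,j\in I$ and let $d(u):=\eta^L_i(u)-\eta^L_j(u)$.
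Both bins are nonempty, so $d$ has nonnegative drift while it is positive.
Its martingale part varies by at most $h/4$.
If $d(u)>h\ell+h/4$ at some time $u$, then by induction $d>h\ell$ at all times in $[u,s]$.
This is impossible at time $s$.
Hence the contents of the bins of $I$ always differ by at most $h\ell+h/4\leq H$.

If $|I|>N/H$, then at each time some bin of $I$ has fewer than $H$ balls.
So all of them have at most $2H$, and they are confined.
Thus $|I|\leq\max\{N/H,n_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:cond}]
Fix $\epsilon\in(0,1)$.
Choose $K\geq\max\{h_0,e^3\}$ so large that $\langle\pi_\gamma\rangle_K\geq r_c-\epsilon$ and
\begin{equation}
\label{eq:K}
2(r+1)\sum_{j\geq0}\frac1{(\log(2^jK))^3}+\frac8K\leq\frac\epsilon2 .
\end{equation}
We use the scale $h_*:=2N/\log N$ and the scales $h=2^jK\leq h_*$.
For large $L$ all of them satisfy $v\tau\leq h/4$, and $\tau=o(L^2)$ uniformly.
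Let $t\geq L^2$ and $t_0:=t-\lfloor L^2/2\rfloor$.
Let $X_*(u):=X_{i(u)}(u)$, where $i(u)$ is the first among the fullest bins at time $u$.
We claim that the following three properties hold, except with probability smaller than any power of $1/L$.
\begin{enumerate}
\item[(1)] For all $u\in[t_0,t]$, $\|Q(u)-\pi_\gamma\|\leq\min\{\epsilon/K,\gamma/2\}$. In particular $\rho^L(u)\geq\gamma/2$.
\item[(2)] For every scale $h$ and every interval of length $\tau$ in $[t_0,t]$, we have $n_1=0$ and $n_2\leq1$ if $h\geq L^{1/4}$, and $n_1,n_2\leq L/h^2$ if $h<L^{1/4}$.
\item[(3)] For all $u\in[t_0,t]$, $X_*[u,t]\geq-v(t-u)/2-L/\sqrt{\log L}$.
\end{enumerate}
Each property is a list of $O(L^2\log L)$ requirements, so we can treat them one at a time.
Property (1) follows from Theorem~\ref{teo:chaos}(a).
For (2) we work on the event (1) and use Lemma~\ref{le:pair} with the Markov property.
If $h\geq L^{1/4}$, the failure probability is at most $2L^2e^{-(\log L)^2/16}$.
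If $h<L^{1/4}$, put $q:=\lceil L/h^2\rceil\geq\sqrt L$.
Then the failure probability is at most
\begin{equation*}
2\binom Lqe^{-\ell^2q}\leq2\big(eh^2e^{-\ell^2}\big)^q\leq2e^{-\sqrt L}.
\end{equation*}
For (3) we apply Lemma~\ref{le:exp} with coefficient $-v/10$ on the current fullest bin and $0$ on the others.
For each $u$ the failure probability is at most $e^{-(\log L)^{3/2}/10}$.

From now on assume (1)--(3), and let $s$ be a time at which $G$ attains its minimum over $[t_0,t]$.
By \eqref{eq:mart} we have $Y(u+1)-Y(u)\geq G(u+1)-G(u)+v+X_*(u)$.
Summing from $s$ to $t-1$ and using (3),
\begin{equation}
\label{eq:Y}
Y(t)\geq Y(s)+v(t-s)/2-L/\sqrt{\log L}.
\end{equation}
Since $Y(t)\leq N$, this forces $t-s=O(L/v)=o(L^2)$.
So $s-\tau\geq t_0$ for every scale, and Lemma~\ref{le:count} applies at time $s$.

For the scale $h_*$ we have $h_*\log h_*\geq N$ and $H>N$ when $L$ is large.
Hence at most one bin has $h_*$ or more balls at time $s$.
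For a dyadic scale $h$, the number of bins with content in $[h,2h)$ is at most $N/H+2L/h^2+1$.
By \eqref{eq:K}, for large $L$,
\begin{equation*}
\sum_{i:\,\eta^L_i(s)\geq K}\eta^L_i(s)\leq Y(s)+\sum_{h=2^jK\leq h_*}\Big(\frac{2N}{(\log h)^3}+\frac{4L}h+2h\Big)\leq Y(s)+\frac{\epsilon L}2+4h_* .
\end{equation*}
By (1), the other bins contain at most $L\langle Q(s)\rangle_K\leq(r_c+\epsilon)L$ balls.
Since $h_*=o(L)$, these two bounds and \eqref{eq:Y} give, for large $L$,
\begin{equation*}
Y(t)\geq(r-r_c-2\epsilon)L .
\end{equation*}
In the other direction, (1) gives $\langle Q(t)\rangle_K\geq r_c-2\epsilon$.
Thus, for large $L$,
\begin{equation*}
Y(t)+Y'(t)\leq2K+N-L\langle Q(t)\rangle_K\leq(r-r_c+3\epsilon)L .
\end{equation*}
The last two displays prove the theorem with $5\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{re}
Two restrictions remain.
The first is \eqref{eq:reg}, which enters only through Lemma~\ref{le:bar}.
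We do not know whether Theorem~\ref{teo:chaos} holds for all nonincreasing rates with a positive limit.
The second is \eqref{eq:slow}.
We have not optimized the exponent $12$, but some logarithmic gain is needed to make the series in \eqref{eq:K} converge.
For $g(k)=\gamma(1+b/k)$ satisfying Condition~\ref{cond}, with $b>2-\gamma$, Theorems~\ref{teo:rc} and~\ref{teo:chaos} prove that above the density \eqref{eq:rc} the excess mass lies in $o(L)$ bins.
We expect it to lie in a single bin, as it does with sequential updating for $b>2$, but we have not proved this.
\end{re}

\end{document}
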